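# Stability for Semilinear Parabolic Optimal Control Problems with Random Initial Data on Large Domains Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Global minimizers of a tracking problem for a semilinear heat equation, with distributed control and positive Tikhonov parameter, are studied on growing cubes and on $\mathbb R^n$, $n\le 3$. The equation and the targets do not depend on the space variable. The initial state is a constant plus a bounded random fluctuation of amplitude $\varepsilon>0$, whose coefficients are independent and have a smooth density. For $n=1$, if the fluctuation excites a complete system of modes, then almost surely the optimal control on the line is unique, and global minimizers on growing intervals are stable in mean square with respect to the initial data. For $n\le2$, the optimal value per unit volume is a continuously differentiable function of the constant. These results need neither convexity nor second order conditions. For $n=3$, all three conclusions fail at a suitable constant for every small $\varepsilon$, provided that the control is unconstrained, the nonlinearity has a positive derivative, and the spatially homogeneous problem has exactly two global minimizers, both nondegenerate. Such data are shown to exist, for instance for $f(y)=y^3+y-2$.

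**Keywords** Semilinear parabolic equations · Optimal control · Stability of global solutions · Value function · Random initial data

**Mathematics Subject Classification** 35K58 · 49K20 · 49K40 · 82B44

## 1 Introduction

The subject of this paper is the behaviour, on large domains $\Omega\subset\mathbb R^n$, of the global minimizers of

$$(P)\quad\min_{u\in\mathcal U_{ad}}\ \frac12\int_Q(y-y_Q)^2\,dx\,dt+\frac\gamma2\int_\Omega(y(T)-y_\Omega)^2\,dx+\frac\kappa2\int_Qu^2\,dx\,dt .$$

Here $Q=\Omega\times(0,T)$, the state $y$ solves

$$\partial_ty-\Delta y+f(y)=u\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,\tag{1.1}$$

and $\mathcal U_{ad}=\{u\in L^\infty(Q):\alpha\le u\le\beta\}$ with $-\infty\le\alpha<\beta\le\infty$. Throughout, $\kappa>0$, $T<\infty$, and the targets are independent of $x$.

With a view to value functions and feedback, Casas and Tröltzsch [4] proved that local minimizers satisfying a second order condition are stable with respect to $y_0$. They also gave a problem with constant $y_0$ and two local minimizers, which survive when $y_0$ is made nonconstant.

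An optimal feedback, however, is built from global minimizers, and these jump when two of them tie. On a large domain the controller may use one solution in one region and the other elsewhere. Small inhomogeneities of $y_0$ could therefore break the jump into many local ones, or the whole domain could still switch at once. We show that the answer depends on the dimension.

We take $y_0=c+\varepsilon\phi_\xi$, where $c\in\mathbb R$ and $\phi_\xi$ is the bounded random field specified in (A3) below. Let $v_\varepsilon(c)$ be the limit of the optimal value per unit volume on $(0,L)^n$ as $L\to\infty$.

Section 3 treats $n=1$, for fields that excite a complete system of modes. By Theorem 3.1, for every $c$ and $\varepsilon>0$ there is almost surely exactly one optimal control on the line. Global minimizers on $(0,L)$ approach it in mean square, also after bounded perturbations of $y_0$ whose mean square tends to zero.

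Section 4 treats $n\le2$. By Theorem 4.1, $v_\varepsilon\in C^1(\mathbb R)$ for every $\varepsilon>0$, and the spatial mean of the initial adjoint state is stable. Without control constraints, this mean is $-\kappa$ times the mean of the optimal feedback.

Section 5 contains the main result, Theorem 5.1, for $n=3$. Assume that there are no control constraints, that $f'>0$, and that for some constant initial value the homogeneous problem has exactly two global minimizers, both nondegenerate. Then $v_\varepsilon$ has a corner for every small $\varepsilon$. At the corner there are almost surely at least two optimal controls on $\mathbb R^3$, and perturbations of $y_0$ that tend to zero uniformly change the optimal control by order one in mean square. In Sect. 6 we construct such data whenever $f'>0$, $\gamma>0$, and $y^2+\kappa f(y)^2$ is not convex.

Thus weak fluctuations make the mean value function differentiable for all problems of our class precisely when $n\le2$. We do not decide whether the stronger conclusions of Theorem 3.1 hold for $n=2$.

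We are not aware of earlier results of this kind in optimal control. The stability theory of [4, 12] concerns a fixed domain and assumes growth conditions at the reference solution. Non-uniqueness on a fixed domain is established in [6, 22]. Spatial decay of perturbations on large domains or networks is known for linear-quadratic problems [2, 16], under uniform second order conditions [23], and for the zero solution of a regulator problem [17].

The mechanism behind our results is that of Imry and Ma [19] for random-field magnets: in a cube of side $\ell$, random gains of order $\ell^{n/2}$ compete with a boundary cost of order $\ell^{n-1}$. Aizenman and Wehr [1] proved that first order transitions are rounded for $n\le2$. Section 4 adapts their idea, in a form close to that of Dario, Harel and Peled [8]. Order in three dimensions was proved for the Ising model in [3, 18], and by a short argument in [9] that was generalized in [5]. Symmetric scalar double-well functionals are treated in [10, 11].

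These three-dimensional proofs use a symmetry between the two phases, and the two minimizers of (P) have none. An extension of Pirogov–Sinai theory to disordered lattice systems, due to Zahradník, is discussed in [14, Appendix B.4.4]. We give a direct proof for (P) that patches together optimal states of independent samples. It borrows the coarse graining of Fisher, Fröhlich and Spencer [15], and the idea of Ding and Zhuang [9] of applying concentration inequalities to a rearranged random field.

## 2 Assumptions and Preliminary Results

The following assumptions are in force throughout.

**(A1)** $1\le n\le3$, $0<T<\infty$, $f\in C^2(\mathbb R)$, and $f'\ge C_f$ for some $C_f\in\mathbb R$.

**(A2)** $\kappa>0$, $\gamma\ge0$, $y_Q\in L^\infty(0,T)$, and $y_\Omega\in\mathbb R$.

**(A3)** Let $\square_k=k+(0,1)^n$, $k\in\mathbb Z^n$, denote the unit cells. The modes $e_1,e_2,\dots$ are finitely or countably many nonzero functions vanishing outside $\square_0$, with $\sum_j\|e_j\|_\infty\le1$. The mode $e_1$ is a positive constant on $\square_0$. The variables $\xi_{k,j}\in[-1,1]$ are independent, and their common density is positive and of class $C^1$ on $(-1,1)$. We put

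$$\phi_\xi(x)=\sum_{k,j}\xi_{k,j}\,e_j(x-k),\qquad y_0^\xi=c+\varepsilon\phi_\xi .$$

The space $\Xi$ of all $\xi$ is compact in the product topology. We write $\xi_k=(\xi_{k,j})_j$.

A *cube* is a set $k+(0,\ell)^n$ with $k\in\mathbb Z^n$ and $\ell\in\mathbb N$. We set $\Omega_\ell=(0,\ell)^n$ and denote the mean of $g$ over $\Omega_\ell$ by $\langle g\rangle_\ell$. The domain $\Omega$ will be a cube, the whole space, or the torus $\mathbb T_L$ obtained by identifying opposite faces of $\Omega_L$.

Functions on a cube are extended to $\mathbb R^n$ by even reflection, and functions on a torus periodically. In all cases the state is then the unique bounded solution on $\mathbb R^n$. The same applies to the adjoint state, defined by

$$-\partial_t\varphi-\Delta\varphi+f'(y)\varphi=y-y_Q,\qquad\varphi(T)=\gamma(y(T)-y_\Omega).\tag{2.1}$$

We always write $p=\varphi(\cdot,0)$. The cost density and the cost on a set $B$ are

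$$\mathcal L(y_0,u)=\frac12\int_0^T\big[(y-y_Q)^2+\kappa u^2\big]dt+\frac\gamma2(y(T)-y_\Omega)^2,\qquad J_B(y_0,u)=\int_B\mathcal L(y_0,u)\,dx .$$

**Definition 2.1** A control $u\in\mathcal U_{ad}$ is *optimal* on $\Omega$ for $y_0\in L^\infty(\Omega)$ if
$$\int_\Omega[\mathcal L(y_0,u')-\mathcal L(y_0,u)]\,dx\ge0$$
for all $u'\in\mathcal U_{ad}$ that agree with $u$ outside a bounded set. On a cube or torus this means that $u$ is a global minimizer of (P), and $V_\Omega(y_0)$ denotes the optimal value. The set of optimal controls on $\mathbb R^n$ is $\mathcal S(y_0)$.

**Definition 2.2** A sequence $\psi_L\in L^\infty(\Omega_L)$ is *vanishing* if it is uniformly bounded and $\langle\psi_L^2\rangle_L\to0$. We call $y_0\in L^\infty(\mathbb R^n)$ *stable in the mean* if
$$L^{-n}\|u_L-u_L'\|^2_{L^2(\Omega_L\times(0,T))}\to0$$
whenever $u_L$ and $u_L'$ are optimal on $\Omega_L$ for $y_0+\psi_L$ and $y_0+\psi'_L$, with vanishing $\psi_L$ and $\psi_L'$.

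These are the perturbations of [4], measured per unit volume.

The usual first order argument shows that every optimal control satisfies

$$u=\operatorname{Proj}_{[\alpha,\beta]}(-\varphi/\kappa).\tag{2.2}$$

For two pairs $(y_{0,i},u_i)$, the comparison principle yields

$$|y_1-y_2|(t)\le e^{|C_f|T}\Big(e^{t\Delta}|y_{0,1}-y_{0,2}|+\int_0^te^{(t-s)\Delta}|u_1-u_2|(s)\,ds\Big),\tag{2.3}$$

$$|p_1-p_2|\le C\Big(e^{T\Delta}|y_1-y_2|(T)+\int_0^Te^{s\Delta}|y_1-y_2|(s)\,ds\Big).\tag{2.4}$$

Constants $C$ may depend on the data and on $L^\infty$ bounds for the initial states and controls involved. They never depend on $\Omega$.

If $\rho>0$ and $\log\rho$ is $1$-Lipschitz on $\Omega$, then $e^{t\Delta}\rho\le C\rho$ for $t\le T$. Since the heat semigroup is symmetric, we obtain

$$\int_\Omega\rho\,\big(|\mathcal L_1-\mathcal L_2|+|p_1-p_2|\big)dx\le C\int_\Omega\rho\,\Big(|y_{0,1}-y_{0,2}|+\int_0^T|u_1-u_2|\,dt\Big)dx .\tag{2.5}$$

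In particular, the integral in Definition 2.1 converges.

**Lemma 2.1** *For every $M_0$ there is $K_U$, independent of $\Omega$, such that all optimal controls for initial states with $|y_0|\le M_0$ satisfy $|u|\le K_U$. Optimal controls exist on cubes and tori.*

**Proof** In this proof the constants do not depend on $u$. Fix a real number $u_0\in[\alpha,\beta]$, a point $x_0\in\Omega$, and $\lambda\in(0,1]$. Put
$$\rho=e^{-\lambda\operatorname{dist}(\cdot,x_0)},\qquad B_s=\{\rho>s\},\qquad g=1+|u|,\qquad \mathcal Kg(t)=\int_0^te^{(t-\tau)\Delta}g(\tau)\,d\tau .$$

Replace $u$ by $u_0$ on $B_s$. Using (2.3), compare the new state on $B_s$ with the bounded state of the constant control $u_0$, and off $B_s$ with the state of $u$. With $d\nu=dt+\delta_T$, optimality gives

$$\frac\kappa2\int_0^T\!\!\int_{B_s}u^2\le C|B_s|+C\int\!\!\int_\Omega(1+\mathcal Kg)\big[\chi_{B_s}\mathcal K(g\chi_{B_s^c})+\chi_{B_s^c}\mathcal K(g\chi_{B_s})\big]dx\,d\nu .$$

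We integrate over $s\in(0,1)$. The set of $s$ for which $B_s$ contains exactly one of two points $x,x'$ has measure $|\rho(x)-\rho(x')|\le\lambda\rho(x)e^{2|x-x'|}$. The Gaussian kernel absorbs the exponential factor, so the Cauchy–Schwarz inequality leads to

$$\int_Q\rho u^2\le C\int_\Omega\rho+C\lambda\int_Q\rho\,(1+u^2),$$

with $C$ independent of $\lambda$. Fixing a small $\lambda$, we get $\int_Q\rho u^2\le C$.

As $x_0$ is arbitrary, (2.3) gives $\|y(t)\|_{L^2(\square_k)}\le C$ for all $k$ and $t$. Then (2.1) and (2.2) yield $|\varphi|+|u|\le C(T-t)^{-n/4}$, which is integrable because $n\le3$. By (2.3), $y$ is uniformly bounded, and hence so are $\varphi$ and $u$.

For finite $\alpha,\beta$, existence is standard. The bound $K_U$ depends on $\alpha,\beta$ only through $u_0$. Therefore the optimal value under an additional constraint $|u|\le K$ is the same for all large $K$. This gives existence in general. $\square$

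**Lemma 2.2** *Let $u_i$ be optimal for $y_{0,i}$ on $\mathbb R^n$, or on cubes that eventually contain every ball. Suppose that the $y_{0,i}$ are uniformly bounded and converge to $y_0$ in $L^1_{loc}$. Then a subsequence converges in $L^2_{loc}(\mathbb R^n\times[0,T])$ to some $u\in\mathcal S(y_0)$, and along it $p_i\to p$ in $L^1_{loc}$. In particular, $\mathcal S(y_0)$ is nonempty and compact.*

**Proof** The functions $\varphi_i$ and $(\partial_t+\Delta)\varphi_i$ are uniformly bounded. Hence a subsequence of $\varphi_i$ converges locally uniformly in $\mathbb R^n\times[0,T)$. The asserted convergences follow from (2.2) and (2.5).

Let $u'\in\mathcal U_{ad}$ agree with $u$ outside a cube $B$. Let $u_i'$ equal $u'$ on $B$ and $u_i$ elsewhere. By (2.5), $\mathcal L(y_{0,i},u_i')-\mathcal L(y_{0,i},u_i)$ converges in $L^1_{loc}$ to $\mathcal L(y_0,u')-\mathcal L(y_0,u)$. Its $L^1$ norm on $\{\operatorname{dist}(\cdot,B)>R\}$ is at most $C|B|e^{-R}$. So the optimality inequality passes to the limit. $\square$

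For a cube $B\subset\Omega$ of side $\ell$, put
$$[g]_{\partial B}=\int_Qe^{-\operatorname{dist}(x,\partial B)}|g|\,dx\,dt\le C\ell^{n-1}\|g\|_\infty .$$

**Lemma 2.3** *Let $u$ be optimal on $\Omega$ for $y_0$, let $u'\in\mathcal U_{ad}$, and let $\psi$ be bounded. Then*

$$J_B(y_0,u)\le J_B(y_0,u')+C[u-u']_{\partial B},\tag{2.6}$$

$$\Big|J_B(y_0+\psi,u)-J_B(y_0,u)-\int_Bp\psi\Big|\le C\|\psi\|_{L^2(B)}^2+C[\psi]_{\partial B},\tag{2.7}$$

$$|J_B(y_0,u)-V_B(y_0)|\le C\ell^{n-1},\tag{2.8}$$

$$V_B(y_0+\psi)\le V_B(y_0)+\int_Bp\psi+C\|\psi\|^2_{L^2(B)}+C\ell^{n-1}.\tag{2.9}$$

*Estimate (2.7) does not require optimality.*

**Proof** Apply (2.5) with the weights $e^{-\operatorname{dist}(\cdot,B)}$ and $e^{-\operatorname{dist}(\cdot,\Omega\setminus B)}$. It shows that a change $g$ of the data on one side of $\partial B$ alters the cost on the other side by at most $C[g]_{\partial B}$. Testing optimality with the control equal to $u'$ on $B$ and to $u$ elsewhere now gives (2.6).

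The same observation reduces (2.7) to the expansion of the total cost under the perturbation $\psi\chi_B$. The corresponding difference $z$ of the states satisfies $\partial_tz-\Delta z+f'(y)z=O(z^2)$ and $\sup_t\|z(t)\|_{L^2}\le C\|\psi\|_{L^2(B)}$. Multiplying this equation by $\varphi$ and integrating proves (2.7).

If two pairs $(y_0,u)$ on $\mathbb R^n$ agree on $B$, their costs $J_B$ differ by at most $C\ell^{n-1}$. Restricting $u$ to $B$ therefore gives
$$V_B(y_0+\psi)\le J_B(y_0+\psi,u)+C\ell^{n-1}.$$
If $u'$ agrees on $B$ with an optimal control for $B$, then (2.6) gives $J_B(y_0,u)\le V_B(y_0)+C\ell^{n-1}$. These two inequalities and (2.7) imply (2.8) and (2.9). $\square$

We shall use McDiarmid's inequality [21]. If $X$ is a function of $N$ independent variables and changes by at most $b$ when one of them is changed, then
$$\mathbb P(|X-\mathbb EX|\ge s)\le2\exp\big(-2s^2/(Nb^2)\big).$$
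By (2.5) and Lemma 2.1, $V_\Omega$ is Lipschitz for the $L^1$ norm on $L^\infty$-bounded sets. So the inequality applies to $V_\Omega(y_0^\xi)$, as a function of the $\xi_k$, with $b=C\varepsilon$.

**Theorem 2.1** *For $\varepsilon\ge0$ the limit $v_\varepsilon(c)=\lim_{\ell\to\infty}\ell^{-n}\,\mathbb EV_{\Omega_\ell}(c+\varepsilon\phi_\xi)$ exists and is locally semiconcave in $c$. For any bounded range of $c$, the bounded random variables*

$$\mathcal R_\ell=\ell^{-1}+\sup_c\big|\ell^{-n}V_{\Omega_\ell}(c+\varepsilon\phi_\xi)-v_\varepsilon(c)\big|$$

*tend to zero almost surely. If $n=3$, then $\mathcal R_\ell=O(1/\ell)$ almost surely. If $u$ is optimal for $y_0^\xi+\psi$ on a domain containing $\Omega_\ell$, then for $0<s\le1$*

$$\frac{v_\varepsilon(c+s)-v_\varepsilon(c)}s-r\le\langle p\rangle_\ell\le\frac{v_\varepsilon(c)-v_\varepsilon(c-s)}s+r,\qquad r=Cs+\frac Cs\big(\mathcal R_\ell+\langle|\psi|\rangle_\ell\big).\tag{2.10}$$

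**Proof** Let $b_\ell=\ell^{-n}\mathbb EV_{\Omega_\ell}$. Splitting $\Omega_{m\ell}$ into $m^n$ cubes and using (2.8), we get $|b_{m\ell}-b_\ell|\le C/\ell$. Hence $|b_m-b_\ell|\le C/\ell+C/m$. The limit therefore exists, and $|b_\ell-v_\varepsilon(c)|\le C/\ell$.

The assertions on $\mathcal R_\ell$ follow from McDiarmid's inequality on a grid of values $c$ of mesh $1/\ell$, together with the Borel–Cantelli lemma. For $n=3$, a deviation $\ell^2$ has probability at most $2e^{-\ell/C}$.

Finally, (2.9) with the constant perturbations $\pm s$ gives (2.10). It also gives $v_\varepsilon(c+s)+v_\varepsilon(c-s)-2v_\varepsilon(c)\le Cs^2$. $\square$

By semiconcavity, the one-sided derivatives exist and satisfy $v_\varepsilon'(c+)\le v_\varepsilon'(c-)$. They are the limits of the derivatives from the right and from the left, respectively. Let $\overline p_\ell(c,\xi)$ and $\underline p_\ell(c,\xi)$ be the maximum and the minimum of $\langle p\rangle_\ell$ over $\mathcal S(y_0^\xi)$.

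**Lemma 2.4** *As $\ell\to\infty$, $\overline p_\ell\to v_\varepsilon'(c-)$ and $\underline p_\ell\to v_\varepsilon'(c+)$ in probability.*

**Proof** By Lemma 2.2, $\overline p_\ell$ is upper semicontinuous in $(c,\xi)$. By (2.10), almost surely all its cluster points as $\ell\to\infty$ lie in $[v_\varepsilon'(c+),v_\varepsilon'(c-)]$.

Splitting cubes gives $\mathbb E\overline p_\ell\ge\mathbb E\overline p_{m\ell}$. Letting $m\to\infty$, we find $\mathbb E\overline p_\ell(c',\cdot)\ge v_\varepsilon'(c'+)$ for every $c'$. Now let $c'\uparrow c$. Upper semicontinuity and Fatou's lemma give $\mathbb E\overline p_\ell(c,\cdot)\ge v_\varepsilon'(c-)$.

Together with $\limsup_\ell\overline p_\ell\le v_\varepsilon'(c-)$ and boundedness, this proves convergence in $L^1(\mathbb P)$. The minimum is treated in the same way. $\square$

## 3 Uniqueness and Stability. Case $n=1$

**Theorem 3.1** *Let $n=1$, $c\in\mathbb R$ and $\varepsilon>0$. Assume that the $e_j$ span a dense subspace of $L^2(0,1)$. Then, for almost every $\xi$, the set $\mathcal S(y_0^\xi)$ consists of one control $\bar u^\xi$, and*

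$$L^{-1}\|u_L-\bar u^\xi\|^2_{L^2((0,L)\times(0,T))}\to0\tag{3.1}$$

*for every vanishing sequence $\psi_L$ and all controls $u_L$ that are optimal on $(0,L)$ for $y_0^\xi+\psi_L$. In particular, $y_0^\xi$ is stable in the mean.*

As for the randomly forced Burgers equation [13], rare stretches of the random field will force all minimizers close together. We need two lemmas. The first is a unique continuation property, proved by a weighted estimate of the type used in [20].

**Lemma 3.1** *If $u_1,u_2\in\mathcal S(y_0)$ and $p_1=p_2$, then $u_1=u_2$.*

**Proof** Put $z=(y_1-y_2,\varphi_1-\varphi_2)/\cosh(\delta x)$ with $0<\delta\le1$, and $A=\operatorname{diag}(\partial_x^2,-\partial_x^2)$. Then $z\in H^1(0,T';L^2)\cap L^2(0,T';H^2)$ for $T'<T$, and $z(0)=0$. By (2.2),

$$|\partial_tz-Az|\le C|z|+2\delta|\partial_xz|.$$

Fix $t_1<T$, and let $\zeta(t)$ be smooth, equal to $1$ on $[0,t_1]$ and to $0$ near $T$. For $\lambda\ge1$ set $Z=e^{\lambda(T-t)^2/2}\zeta z$ and $S=\lambda(T-t)-A$. With norms in $L^2(\mathbb R\times(0,T))$, integration by parts gives

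$$\|e^{\lambda(T-t)^2/2}(\partial_t-A)(\zeta z)\|^2=\|\partial_tZ+SZ\|^2=\|\partial_tZ\|^2+\|SZ\|^2+\lambda\|Z\|^2 .$$

Treating the two components separately, we also have $\|\partial_xZ\|^2\le\|SZ\|\,\|Z\|+\lambda T\|Z\|^2$. Consequently,

$$\lambda\|Z\|^2+\|\partial_xZ\|^2\le C\|Z\|^2+C\delta^2\|\partial_xZ\|^2+C_{\delta,\zeta}\,e^{\lambda(T-t_1)^2}.$$

Fix $\delta$ with $C\delta^2\le1$. For large $\lambda$ it follows that $\lambda\int_0^{t_1}\|z(t)\|_{L^2}^2dt\le2C_{\delta,\zeta}$. So $z=0$ on $[0,t_1]$, and $t_1$ was arbitrary. $\square$

For $u\in\mathcal S(y_0^\xi)$ put $p_{k,j}=\varepsilon\int p(x)e_j(x-k)\,dx$. By Lemma 2.1 we can fix $\lambda_j=C\|e_j\|_\infty$ such that always $|p_{k,j}|\le\lambda_j$. The next lemma uses Moreau's quadratic penalization.

**Lemma 3.2** *For every $\ell$ there is $\xi^\ell\in\Xi$ such that any two controls $u,u'\in\mathcal S(y_0^{\xi^\ell})$ satisfy*
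$$\sum_{0\le k<\ell}\sum_j\lambda_j^{-1}|p_{k,j}-p'_{k,j}|^2\le C,$$
*with $C$ independent of $\ell$.*

**Proof** Sums extend over $0\le k<\ell$ and all $j$. Let $\xi^\ell$ minimize the continuous function $V_{(0,\ell)}(y_0^\xi)+\frac12\sum\lambda_j\xi_{k,j}^2$ over $\Xi$.

Given $u\in\mathcal S(y_0^{\xi^\ell})$, put $r_{k,j}=\xi^\ell_{k,j}+p_{k,j}/\lambda_j$ for $0\le k<\ell$, and $r_{k,j}=0$ otherwise. Then $\xi^\ell-sr\in\Xi$ for $0\le s\le1$. By the Cauchy–Schwarz inequality, $\|\phi_r\|_{L^2}^2\le\sum\|e_j\|_\infty r_{k,j}^2$. Minimality and (2.9), in which $\ell^{n-1}=1$, give

$$0\le(-s+Cs^2)\sum\lambda_jr_{k,j}^2+C .$$

A small fixed $s$ yields $\sum\lambda_jr_{k,j}^2\le C$. The same bound holds for $u'$, and the triangle inequality concludes the proof. $\square$

**Proof of Theorem 3.1** Let $\Xi_0$ consist of those $\xi$ whose shifts by $k$ have every point of $\Xi$ as a cluster point, both as $k\to+\infty$ and as $k\to-\infty$. Since the law of $\xi$ has full support, $\mathbb P(\Xi_0)=1$. Changing one coordinate does not affect membership in $\Xi_0$.

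Let $\xi,\xi'\in\Xi_0$ differ only in the coordinate $(k_0,j_0)$. Take $u\in\mathcal S(y_0^\xi)$ and $u'\in\mathcal S(y_0^{\xi'})$.

*Step 1: the two controls come close far out on both sides.* Let $\mathcal C$ be the set of cluster points of the shifts of $(\xi,u,u')$ as $k\to+\infty$. By Lemma 2.2, $\mathcal C$ is compact and shift invariant, and its elements $(\hat\xi,\hat u,\hat u')$ satisfy $\hat u,\hat u'\in\mathcal S(y_0^{\hat\xi})$. Every $\hat\xi\in\Xi$ occurs.

Choose an element with $\hat\xi=\xi^{\ell^2}$. By Lemma 3.2, some run of $\ell$ consecutive cells contributes at most $C/\ell$ to the sum in that lemma. Shift the middle of the run to the origin and let $\ell\to\infty$. We obtain an element of $\mathcal C$ with $\hat p_{k,j}=\hat p'_{k,j}$ for all $k,j$. Completeness of the modes and Lemma 3.1 give $\hat u=\hat u'$.

The same argument applies as $k\to-\infty$. Hence there are intervals $B_i\uparrow\mathbb R$ with $[u-u']_{\partial B_i}\to0$.

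*Step 2: uniqueness.* Adding (2.6) for $u$ and for $u'$, we get

$$J_{B_i}(y_0^{\xi'},u')-J_{B_i}(y_0^\xi,u')\le J_{B_i}(y_0^{\xi'},u)-J_{B_i}(y_0^\xi,u)+o(1).$$

Put $s=\xi'_{k_0,j_0}-\xi_{k_0,j_0}$. Using (2.7) and letting $i\to\infty$, we find

$$(p'_{k_0,j_0}-p_{k_0,j_0})\,s\le Cs^2 .$$

Thus, with the other coordinates fixed, the possible values of $p_{k_0,j_0}-C\xi_{k_0,j_0}$ form a nonincreasing multifunction of $\xi_{k_0,j_0}$. It is single valued outside a countable set.

The event that $p_{k_0,j_0}$ is not constant on $\mathcal S(y_0^\xi)$ is Borel by Lemma 2.2. By Fubini's theorem it has probability zero. This holds for all $(k_0,j_0)$, and Lemma 3.1 gives uniqueness.

*Step 3: stability.* Fix an integer $M_0>|c|+\varepsilon$. For $R\in\mathbb N$, let $\omega_R(\xi)$ be the supremum of $\|u-\bar u^\xi\|^2_{L^2(\square_0\times(0,T))}$ over all controls $u$ that are optimal, on an interval containing $(-R,R)$, for some $y_0$ with
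$$|y_0|\le M_0,\qquad\|y_0-y_0^\xi\|_{L^2(-R,R)}<1/R .$$
On the set where uniqueness holds, Lemma 2.2 shows that $\bar u^\xi$ depends continuously on $\xi$, so that $\omega_R$ is lower semicontinuous. It also shows that $\omega_R\to0$ as $R\to\infty$.

If $\psi_L$ is vanishing, then all but $o(L)$ integers $k\in[0,L)$ satisfy $(k-R,k+R)\subset(0,L)$ and $\|\psi_L\|_{L^2(k-R,k+R)}<1/R$. By Birkhoff's theorem, the upper limit in (3.1) is at most $\mathbb E\omega_R$ whenever $|y_0^\xi+\psi_L|\le M_0$. The exceptional null set can be chosen independently of $R$ and $M_0$. Letting $R\to\infty$ completes the proof. $\square$

## 4 Differentiability of the Mean Value Function. Case $n\le2$

**Theorem 4.1** *Let $n\le2$ and $\varepsilon>0$. Then $v_\varepsilon\in C^1(\mathbb R)$. For almost every $\xi$ the following holds: if $c\in\mathbb R$, $\psi_L$ is vanishing, and $u_L$ is optimal on $\Omega_L$ for $c+\varepsilon\phi_\xi+\psi_L$, then $\langle p_L\rangle_L\to v_\varepsilon'(c)$.*

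**Proof** Fix $c$, a number $K>0$, and $b\in C_c^\infty(-1,1)$ with $0\le b\le1$. Put $s=K\ell^{-n/2}$. Define $\xi'$ by
$$\xi'_{k,1}=\xi_{k,1}+s\,b(\xi_{k,1})\qquad\text{for }\square_k\subset\Omega_\ell,$$
leaving all other coordinates unchanged.

For large $\ell$, the densities of $\xi'_{k,1}$ and $\xi_{k,1}$ differ by $O(s)$, and only on a fixed compact subset of $(-1,1)$. So the density $Z$ of the law of $\xi'$ with respect to that of $\xi$ satisfies

$$\mathbb EZ^2\le(1+C_bs^2)^{\ell^n}\le e^{C_bK^2}.$$

By the Cauchy–Schwarz inequality and Lemma 2.4, $\overline p_\ell(c,\xi')\to v_\varepsilon'(c-)$ in probability.

Let $\psi=y_0^{\xi'}-y_0^\xi$. Let $p$ realize $\underline p_\ell(c,\xi)$ and let $p'$ realize $\overline p_\ell(c,\xi')$. Adding (2.9) for $(y_0^\xi,\psi)$ and for $(y_0^{\xi'},-\psi)$ gives
$$\int_{\Omega_\ell}(p'-p)\psi\le Cs^2\ell^n+C\ell^{n-1}.$$
On $\square_k\subset\Omega_\ell$ we have $\psi=\varepsilon\|e_1\|_\infty\,s\,b(\xi_{k,1})$. Hence

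$$\overline p_\ell(c,\xi')-\underline p_\ell(c,\xi)\le Cs+\frac C{s\ell}+\frac C{\ell^n}\sum_{\square_k\subset\Omega_\ell}\big(1-b(\xi_{k,1})\big),$$

where $C$ depends on $\varepsilon$ but not on $K$ or $b$.

Since $n\le2$, we have $s\ell\ge K$. In the limit $\ell\to\infty$,
$$v_\varepsilon'(c-)-v_\varepsilon'(c+)\le C/K+C\,\mathbb E\big(1-b(\xi_{0,1})\big).$$
Letting $K\to\infty$ and $b\uparrow1$ shows that $v_\varepsilon$ is differentiable. Being semiconcave, it is of class $C^1$. The last assertion follows from (2.10). $\square$

## 5 Non-uniqueness and Instability. Case $n=3$

### 5.1 The Result

On states that do not depend on $x$, the cost per unit volume is

$$I(z)=\frac12\int_0^T\big[(z-y_Q)^2+\kappa(z'+f(z))^2\big]dt+\frac\gamma2(z(T)-y_\Omega)^2 .$$

In this section we add the following assumption, which is verified for a class of data in Sect. 6.

**(A4)** $\alpha=-\infty$, $\beta=\infty$, and $f'>0$. For some $c_0\in\mathbb R$, the functional $I$ has exactly two global minimizers $z_+,z_-$ on $\{z\in H^1(0,T):z(0)=c_0\}$. The forms $I''(z_\pm)$ are coercive on $\{z\in H^1(0,T):z(0)=0\}$.

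Let $I^*$ be the minimum, and let $\pi_\pm=-\kappa(z_\pm'(0)+f(c_0))$ be the initial values of the two adjoint states. They differ by uniqueness for the optimality system of ordinary differential equations. We choose the labels so that $\pi_+<\pi_-$.

**Theorem 5.1** *Let $n=3$ and assume (A4). There are $\varepsilon_0,\delta_*>0$ and numbers $c_\varepsilon=c_0+O(\varepsilon)$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $y_0^\xi=c_\varepsilon+\varepsilon\phi_\xi$.*

1. *The jump $v_\varepsilon'(c_\varepsilon-)-v_\varepsilon'(c_\varepsilon+)$ is at least $\frac12(\pi_--\pi_+)$. Its lower limit as $\varepsilon\to0$ is at least $\pi_--\pi_+$.*
2. *Almost surely, $\mathcal S(y_0^\xi)$ has at least two elements.*
3. *Almost surely, $y_0^\xi$ is not stable in the mean. More precisely, let $\delta_L\to0$ be numbers with $L\delta_L\to\infty$, and let $u_L^\pm$ be optimal on $\Omega_L$ for $y_0^\xi\pm\delta_L$. Then*
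$$\liminf_{L\to\infty}L^{-3}\|u_L^+-u_L^-\|^2_{L^2(\Omega_L\times(0,T))}\ge\delta_* .$$

The theorem will be deduced from the fact that $v_\varepsilon'$ avoids the values well between $\pi_+$ and $\pi_-$.

**Proposition 5.1** *Let $n=3$ and assume (A4). For $0<\mu<\frac12(\pi_--\pi_+)$ there is $\eta_0>0$ with the following property. If $\varepsilon>0$, $\eta:=\max\{\varepsilon,|c-c_0|\}\le\eta_0$, and $v_\varepsilon'(c)$ exists, then $v_\varepsilon'(c)\notin[\pi_++\mu,\pi_--\mu]$.*

The idea is that an intermediate slope forces optimal states to follow both $z_+$ and $z_-$ on substantial parts of the domain. From independent samples we then assemble one state that mostly follows $z_+$ and another that mostly follows $z_-$. This saves the cost of the large interfaces, and in three dimensions the saving exceeds the bias caused by selecting the pieces. Large interfaces must therefore be very rare, which contradicts the intermediate slope.

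We work on the torus $\mathbb T_L$, where $L$ is a large power of $2$. Its cells are indexed by the *sites* $k\in\Lambda=(\mathbb Z/L\mathbb Z)^3$, and $N=L^3$. Distances in $\Lambda$ refer to the maximum norm. We denote by $\mathcal N(k)$ the set of the $27$ sites within distance $1$ of $k$. *Edges* join nearest neighbours. Constants are independent of $L$ and of $\eta\le1$.

### 5.2 Local Form of the Objective

Fix $\zeta\in C_c^\infty((-1,2)^3)$ with $\zeta=1$ near $[0,1]^3$, and set

$$\Phi_\xi=c-c_0+\varepsilon\sum_{k\in\Lambda}\zeta(\cdot-k)\,e^{t\Delta}(\phi_\xi\chi_{\square_k}).$$

Then $|\Phi_\xi|+|(\partial_t-\Delta)\Phi_\xi|\le C\eta$. We write states with initial value $y_0^\xi$ as $y=w+\Phi_\xi$. If $y$ is optimal, Lemma 2.1 and regularity for the heat equation give

$$w(0)=c_0,\qquad|w|+|\nabla w|+|\partial_tw-\Delta w|\le C,\qquad\int_0^T\!\!\int_{\square_k}\big(|\partial_tw|^2+|\Delta w|^2\big)\le C .\tag{5.1}$$

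Fix a smooth nonnegative partition of unity $\zeta_k=\zeta_0(\cdot-k)$ with $\operatorname{supp}\zeta_0\subset(-1,2)^3$. A *patchwork* $\sum_k\zeta_kw^{i(k)}$ of functions satisfying (5.1) again satisfies (5.1), with a larger constant. Every $w$ below is one of these functions or one of $z_\pm$. Define

$$g_k(w)=\int_{\square_k}\Big[I(w(x,\cdot))-I^*+\kappa\int_0^T\big(\tfrac12|\Delta w|^2+f'(w)|\nabla w|^2\big)dt+\frac\kappa2|\nabla w(x,T)|^2\Big]dx\ \ge0 .$$

Expand $(\partial_tw+f(w)-\Delta w)^2$ and integrate the mixed terms by parts. This shows that

$$\text{the cost of the state }w\text{ on }\mathbb T_L\text{ equals }NI^*+\sum_kg_k(w).\tag{5.2}$$

Let $h_k(w,\xi)$ be $g_k(w)$, plus the cost of the state $w+\Phi_\xi$ on $\square_k$, minus the cost of the state $w$ on $\square_k$. It depends only on $w|_{\square_k}$ and on $\xi|_{\mathcal N(k)}$. With $F(\xi)=V_{\mathbb T_L}(y_0^\xi)-NI^*$, we have

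$$|h_k-g_k|\le C\eta,\qquad F(\xi)\le\sum_kh_k(w,\xi),\tag{5.3}$$

with equality in the second relation for optimal states. Comparison with $w=z_+$ and the inequality $g_k\ge0$ give $|F|\le C\eta N$.

To measure the distance from the two homogeneous minimizers, put for $\sigma\in\{+,-\}$

$$d_k^\sigma(w)=\int_{\square_k}\Big[\|w(x,\cdot)-z_\sigma\|_{H^1(0,T)}^2+\int_0^T\big(|\nabla w|^2+|\Delta w|^2\big)dt+|\nabla w(x,T)|^2\Big]dx .$$

Let $D_k^\sigma$ and $G_k$ be the sums of $d_{k'}^\sigma$ and $g_{k'}$ over $k'\in\mathcal N(k)$. All these quantities are bounded, by (5.1).

A site $k$ has *type* $\sigma$ if $D_k^\sigma<\frac14\|z_+-z_-\|_{H^1}^2$, and it is *bad* if it has no type. Since $d_k^++d_k^-\ge\frac12\|z_+-z_-\|_{H^1}^2$, sites within distance $1$ cannot have opposite types.

**Lemma 5.1** *There is $\tau>0$ such that $G_k\ge\tau$ at bad sites. If $k$ does not have type $-\sigma$, then $D_k^\sigma\le CG_k$. A patchwork $\tilde w=\sum_k\zeta_kw^{i(k)}$ satisfies, for either sign,*

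$$g_k(\tilde w)\le C\sum_{k'\in\mathcal N(k)}D_{k'}^\sigma\big(w^{i(k')}\big).\tag{5.4}$$

**Proof** For uniformly bounded $z$ with $z(0)=c_0$, the difference $I(z)-I^*$ is bounded above and below by positive multiples of $\min_\sigma\|z-z_\sigma\|^2_{H^1}$. Near $z_\pm$ this follows from (A4). Elsewhere it holds because minimizing sequences are precompact in $H^1$ and $I$ grows quadratically in $z'$.

In particular $g_k\le Cd_k^\sigma$. The product rule applied to $\tilde w-z_\sigma=\sum_{k'}\zeta_{k'}(w^{i(k')}-z_\sigma)$ then gives (5.4).

Let $B$ be the cube formed by the cells of $\mathcal N(k)$, and let $z_{\sigma(x)}$ be the minimizer closest to $w(x,\cdot)$ in $H^1$. Since $f'(w)$ has a positive lower bound, Poincaré's inequality yields

$$\int_B\|w(x,\cdot)-z_{\sigma(x)}\|_{H^1}^2dx+\int_B\!\int_B\|w(x,\cdot)-w(x',\cdot)\|_{L^2(0,T)}^2dx\,dx'\le CG_k .$$

So one of the two sets $\{x\in B:\sigma(x)=\pm\}$ has measure at most $CG_k$. It follows that $\min_\sigma D_k^\sigma\le CG_k$.

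This proves the first assertion, and the second for sites of type $\sigma$. At bad sites, $D_k^\sigma\le C\le CG_k/\tau$. $\square$

### 5.3 Contours

Fix integers $R\ge5$ and $\ell\ge1$, and let $L$ be much larger than both. Link two bad sites if their distance is at most $R$. The resulting connected classes are the *contours*.

A contour is *small* if it fits into a cubic block of $\ell^3$ sites, and *large* otherwise. Let $U$ be the union of the bounding boxes of the small contours. Let $W$ be the union of the large contours, and $W_r$ its $r$-neighbourhood.

**Lemma 5.2** *There is a partition $\Lambda=\Lambda^+\cup\Lambda^-$, whose construction commutes with translations, such that*

1. *every edge from $\Lambda^+$ to $\Lambda^-$ has an endpoint in $W$;*
2. *no site of $\Lambda^\sigma$ that lies in $W_R$ or outside $U$ has type $-\sigma$.*

**Proof** Let $\chi$ be the indicator function of type $+$. Its discrete gradient vanishes on edges without a bad endpoint.

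For a small contour $\Gamma$, keep this gradient on the edges that touch $\Gamma$ and set it to zero elsewhere. The bad vertices of an elementary square belong to a single contour. Hence the resulting field has zero circulation around every such square. It is therefore the gradient of a function $\chi_\Gamma$ that vanishes outside the bounding box of $\Gamma$.

Put $\Lambda^+=\{\chi-\sum_{\Gamma\text{ small}}\chi_\Gamma>\frac12\}$, and let $\Lambda^-$ be its complement. Then property 1 holds, and so does property 2 outside $U$.

The $R$-neighbourhood of a large contour is connected, does not meet the small contour $\Gamma$, and is not contained in its bounding box. So $\chi_\Gamma=0$ there. This proves property 2 on $W_R$. $\square$

Now choose an optimal state measurably in $\xi$, and translate the pair $(\xi,w)$ by an independent, uniformly distributed element of $\Lambda$. The law of the new pair is translation invariant. The law of $\xi$ is unchanged, and $w+\Phi_\xi$ is still optimal. Put

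$$h=\mathbb Eh_0=N^{-1}\mathbb EF,\qquad\theta_\ell=\mathbb P(0\in U),\qquad a_\ell=\mathbb P(0\in W).$$

From (5.3) and Lemma 5.1,

$$|h|+\mathbb EG_0+\mathbb P(0\text{ is bad})\le C\eta .\tag{5.5}$$

Every contour contains at least one site. Counting bounding boxes therefore gives

$$\theta_\ell\le C\eta\ell^3,\qquad\theta_{2\ell}\le\theta_\ell+8\ell^3a_\ell .\tag{5.6}$$

### 5.4 Patching Independent Samples

Let $\xi^1,\dots,\xi^{M+1}$ be independent copies of $\xi$. For a tuple $\mathbf A=(A^1,\dots,A^M)$ of subsets of $\Lambda$, let $i(k)$ be the first index $i$ with $k\in A^i$. If there is none, let $i(k)=M+1$. Define $\xi^{\mathbf A}_k=\xi_k^{i(k)}$.

For deterministic $\mathbf A$, the field $\xi^{\mathbf A}$ has the law of $\xi$. We need an estimate that allows $\mathbf A$ to depend on the samples.

Call a dyadic block *mixed* for $A$ if it meets both $A$ and its complement. Let $\mathcal A_m$ be the class of sets $A\subset\Lambda$ that have at most $m$ boundary edges and, for every $j$, at most $m2^{-j/2}$ mixed blocks of side $2^j$.

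**Lemma 5.3** *For $m\ge1$, with probability at least $1-C\exp(-m^{1/4}/C)$,*

$$F(\xi^{\mathbf A})\ge\min_{i\le M+1}F(\xi^i)-CM\eta m\qquad\text{for all }\mathbf A\in(\mathcal A_m)^M .$$

**Proof** Write $L=2^\nu$. For $A\in\mathcal A_m$, let $A_j$ be the union of the dyadic blocks of side $2^j$ in which $A$ has a strict majority. Then $A_0=A$ and $A_\nu\in\{\emptyset,\Lambda\}$.

The discrete $L^1$ Poincaré inequality in each block gives $|A\triangle A_j|\le C2^jm$. So $A_j\triangle A_{j+1}$ consists of at most $m_j:=C_1m4^{-j}$ blocks of side $2^j$, with a fixed $C_1\geq1$. It is empty unless $m_j\ge1$, and we consider only such levels $j$.

We first count the possibilities for $A_j\triangle A_{j+1}$. This set lies in the union of the mixed blocks of side $2^{j^*}$, where $j^*=\min\{4j+1,\nu\}$. There are at most $m_j$ of these. The parent of a mixed block is mixed. Descending from the top level, we see that the number of possible families of mixed blocks at level $j^*$ is at most

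$$2\prod_{j^*<i\le\nu}2^{8m2^{-i/2}}\le e^{Cm_j}.$$

Put $x=8^{-3j-1}$. Such a family contains at most $m_j/x$ blocks of side $2^j$. The number of ways to choose at most $m_j$ of them is bounded by
$$x^{-m_j}(1+x)^{m_j/x}\le e^{C(j+1)m_j}.$$
The pair $(A_j,A_{j+1})$ is determined by $A_\nu$ and the differences at the levels $i\ge j$. Hence it too has at most $e^{C(j+1)m_j}$ possible values.

Fix possible values of the tuples $\mathbf A_j$ and $\mathbf A_{j+1}$. Their index maps differ at no more than $CM2^jm$ sites. Condition on the common values of the two fields at the other sites. Then $F(\xi^{\mathbf A_j})-F(\xi^{\mathbf A_{j+1}})$ has mean zero and depends on at most $2CM2^jm$ independent variables. McDiarmid's inequality gives

$$\mathbb P\big(|F(\xi^{\mathbf A_j})-F(\xi^{\mathbf A_{j+1}})|>C_2M\eta m2^{-j/4}\big)\le2\exp\big(-C_2^2Mm2^{-3j/2}/C\big).$$

There are at most $\exp(CM(j+1)m4^{-j})$ pairs of tuples, and $(j+1)4^{-j}\le C2^{-3j/2}$. This comparison is where the dimension is decisive.

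For large $C_2$, the probability that some increment at level $j$ exceeds its threshold is thus at most $2\exp(-m2^{-3j/2})$. Since $4^j\le C_1m$, the sum of these probabilities over $j$ is at most $C\exp(-m^{1/4}/C)$. Finally, the thresholds add up to at most $CM\eta m$, and $\xi^{\mathbf A_\nu}$ is one of the $\xi^i$. $\square$

**Lemma 5.4** *For $q_0>0$ there are $R$ and $\theta_*,\eta_*>0$ such that the following holds for $\eta\le\eta_*$, every $\ell$, and all sufficiently large $L$, depending on $\ell$. If $\theta_\ell\le\theta_*$ and $\mathbb P(0\in\Lambda^\sigma)\ge2q_0$ for both signs, then $a_\ell\le\ell^{-4}$.*

**Proof** Write $a=a_\ell$ and $\theta=\theta_\ell$, and suppose $a>0$. Parameters $K,R,M,\theta_*,\eta_*$ will be fixed in this order. Constants without subscripts do not depend on them.

*Step 1: choice of a cheap layer.* Let $E_r=\mathbb E[g_0\,1_{\{0\in W_r\}}]$. By Lemma 5.1 and translation invariance, $E_1\ge\tau a/27$ and $E_R\le CR^3a$. Given $K$, we can therefore fix $R$ so large that some $r\in[2,R-3]$ satisfies

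$$E_{r+3}-E_{r-1}\le E_r/K .\tag{5.7}$$

Indeed, otherwise $E_R\ge(1+1/K)^{\lfloor(R-1)/4\rfloor}E_1$, which is impossible for large $R$.

Fix a sign $\sigma$. Put $A=\Lambda^\sigma\setminus W_r$ and $q=\mathbb P(0\in A)$. By (5.5), $q\ge2q_0-CR^3\eta\ge q_0$ for small $\eta$.

Let $\partial A$ be the set of sites $k$ for which $\mathcal N(k)$ meets both $A$ and its complement. Lemma 5.2 gives $\partial A\subset W_{r+1}\setminus W_{r-1}$. Hence $\mathbb P(0\in\partial A)\le CR^3a$.

Take independent copies $(\xi^i,w^i)$, $i\le M+1$, with associated sets $A^i$, $U^i$, $W^i$. For $\mathbf A=(A^1,\dots,A^M)$, form
$$\tilde\xi=\xi^{\mathbf A},\qquad\tilde w=\sum_k\zeta_kw^{i(k)}.$$

*Step 2: upper bound for the cost of the patchwork.* Abbreviate $h_0^i=h_0(w^i,\xi^i)$. If $i(\cdot)$ is constant on $\mathcal N(0)$, then $h_0(\tilde w,\tilde\xi)=h_0^{i(0)}$.

Otherwise, let $i_0\le M$ be the minimum of $i(\cdot)$ on $\mathcal N(0)$. Then $0\in\partial A^{i_0}$, and $0\notin A^i$ for $i<i_0$. This case has probability at most $CMR^3a$. By (5.3) and (5.4),

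$$h_0(\tilde w,\tilde\xi)-h_0^{i(0)}\le C\eta+C\sum_{k\in\mathcal N(0)}D_k^\sigma\big(w^{i(k)}\big).$$

We bound the expected contribution of a site $k$ to this sum in three cases.

- *$i(k)=i_0$.* In that sample, $k\in\Lambda^\sigma\cap(W_{r+2}\setminus W_r)$. Lemmas 5.1 and 5.2 give $D_k^\sigma\le CG_k$, and $\mathcal N(k)\subset W_{r+3}\setminus W_{r-1}$. By independence and (5.7), the contribution is at most $C\sum_{i\ge1}(1-q)^{i-1}E_r/K\le CE_r/(q_0K)$.
- *$i_0<i(k)=i\le M$.* Then $D_k^\sigma(w^i)\le CG_k(w^i)+C1_{\{k\in U^i\}}$. This bound is independent of sample $i_0$. By (5.5), the contribution is at most $CM^2R^3a(\eta+\theta)$.
- *$i(k)=M+1$.* Then $k$ belongs to none of $A^1,\dots,A^M$. As $D_k^\sigma\le C$, the contribution is at most $CMR^3a(1-q_0)^{M-1}$.

Independence also gives
$$\mathbb Eh_0^{i(0)}=h+\omega\,\mathbb E\big[(h_0-h)1_{\{0\in A\}}\big],\qquad\omega=\sum_{i=1}^M(1-q)^{i-1}\ge1 .$$
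Altogether,

$$\mathbb Eh_0(\tilde w,\tilde\xi)\le h+\omega\,\mathbb E\big[(h_0-h)1_{\{0\in A\}}\big]+\frac{CE_r}{q_0K}+CR^3\big[M^2(\eta+\theta)+M(1-q_0)^{M-1}\big]a .\tag{5.8}$$

*Step 3: lower bound.* Let $b=|W|/N+\ell^{-4}$. We claim that $A\in\mathcal A_m$ whenever $m\ge C_RbN$. Every boundary edge of $A$ touches $W_R$. So there are at most $C_R|W|$ of them, and every mixed block meets $W_R$.

A large contour $\Gamma$ has at least $\ell/R$ sites. It can be traversed in at most $2|\Gamma|$ steps of length at most $R$. Its $R$-neighbourhood therefore meets at most $C_R|\Gamma|(2^{-j}+\ell^{-1})$ dyadic blocks of side $2^j$.

For $2^j\le\ell$, this gives at most $C_RbN2^{-j}$ mixed blocks. For $2^j>\ell$, their number is at most

$$C_RN\min\{b/\ell,\,8^{-j}\}\le C_RN(b/\ell)^{4/5}8^{-j/5}\le C_RbN2^{-3j/5},$$

because $b\ge\ell^{-4}$. The claim follows.

With probability tending to one as $L\to\infty$, the estimate of Lemma 5.3 holds for all integers $m\ge\ell^{-4}N$ simultaneously. We apply it with $m=\lceil C_R(\sum_{i\le M}|W^i|+\ell^{-4}N)\rceil$. On the exceptional event we use $|F|\le CN$. By McDiarmid's inequality, $\mathbb E\min_iF(\xi^i)\ge Nh-CM\sqrt N$. In view of (5.3) and translation invariance,

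$$\mathbb Eh_0(\tilde w,\tilde\xi)\ge N^{-1}\mathbb EF(\tilde\xi)\ge h-C_{R,M}\,\eta\,(a+\ell^{-4})-o(1)\qquad\text{as }L\to\infty .\tag{5.9}$$

*Step 4: conclusion.* Since $\omega\ge1$, (5.8) and (5.9) bound $\mathbb E[(h_0-h)1_{\{0\in A\}}]$ from below by minus the sum of their error terms. This holds for both signs.

The two sets $\Lambda^\pm\setminus W_r$ and the set $W_r$ partition $\Lambda$, and $\mathbb E(h_0-h)=0$. Moreover, by (5.3) and (5.5),
$$\mathbb E\big[(h_0-h)1_{\{0\in W_r\}}\big]\ge E_r-CR^3\eta a .$$
Consequently,

$$E_r\le\frac{C}{q_0K}E_r+CR^3\big[M^2(\eta+\theta)+M(1-q_0)^{M-1}\big]a+C_{R,M}\,\eta\,(a+\ell^{-4})+o(1).$$

Choose $K=2C/q_0$, which fixes $R$. Then choose $M$ large, and $\theta_*,\eta_*$ small, so that the total coefficient of $a$ on the right is at most $\tau/108$. Since $E_r\ge\tau a/27$, we arrive at
$$a\le C_{R,M}\,\eta\,\ell^{-4}+o(1).$$
Decreasing $\eta_*$ once more gives the assertion. $\square$

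### 5.5 Proof of the Result

**Proof of Proposition 5.1** Suppose that $v_\varepsilon'(c)\in[\pi_++\mu,\pi_--\mu]$. By (2.10) and differentiability at $c$, the optimal states on the tori satisfy

$$\lim_{s\to\infty}\ \sup_{L\ge s}\ \mathbb E\big|\langle p\rangle_s-v_\varepsilon'(c)\big|=0 .\tag{5.10}$$

Apply (2.4) to the optimal state and to $z_\sigma$, and integrate with the weight $e^{-\operatorname{dist}(\cdot,\Omega_s)}$. This gives

$$|\langle p\rangle_s-\pi_\sigma|\le C\eta+\frac Cs+\frac C{s^3}\sum_{\square_k\subset\Omega_s}(d_k^\sigma)^{1/2}.$$

Let $\sigma_0$ be the random sign with $0\in\Lambda^{\sigma_0}$. Except with probability at most $s^3a_\ell$, the sites of $\Omega_s$ avoid $W$. They then all lie in $\Lambda^{\sigma_0}$ and satisfy $d_k^{\sigma_0}\le CG_k+C1_{\{k\in U\}}$. Hence, with $C$ independent of $R$ and $\ell$,

$$\mathbb E\big|\langle p\rangle_s-\pi_{\sigma_0}\big|\le C(\eta+\theta_\ell)^{1/2}+C/s+Cs^3a_\ell .\tag{5.11}$$

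Put $q_0=\mu/(4(\pi_--\pi_+))$, and take $R$ and $\theta_*$ from Lemma 5.4. We may decrease $\theta_*$ so that $C(2\theta_*)^{1/2}\le\mu/4$ in (5.11). Fix $\ell_0\ge32/\theta_*$. Let $\eta\le\min\{\theta_*,\eta_*\}$ be so small that $\theta_{\ell_0}\le\theta_*/2$, which is possible by (5.6).

We claim that, for small $\eta$, the condition $\theta_\ell\le\theta_*$ implies $a_\ell\le\ell^{-4}$ for large $L$. Use (5.11) with $s=\lceil\eta^{-1/4}\rceil$ and $a_\ell\le C\eta$. Its right side is then at most $\mu/3$ for small $\eta$. By translation invariance and (5.10),
$$\mathbb E\langle p\rangle_s=\mathbb E\langle p\rangle_L\to v_\varepsilon'(c)\qquad\text{as }L\to\infty .$$
So $|\mathbb E\pi_{\sigma_0}-v_\varepsilon'(c)|\le\mu/2$ for large $L$. This forces $\mathbb P(0\in\Lambda^\sigma)\ge2q_0$ for both signs, and Lemma 5.4 proves the claim.

By the claim and (5.6), induction over $\ell=2^i\ell_0$ gives
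$$\theta_\ell\le\theta_*/2+16/\ell_0\le\theta_*,\qquad a_\ell\le\ell^{-4}$$
for each such $\ell$ and all sufficiently large $L$.

Now (5.11) with $s=\ell$ yields $\mathbb E|\langle p\rangle_\ell-\pi_{\sigma_0}|\le\mu/4+C/\ell$. For large $\ell$ this contradicts (5.10), because $|v_\varepsilon'(c)-\pi_\pm|\ge\mu$. $\square$

**Proof of Theorem 5.1** By (5.2) and (2.8), $v_0(c_0)=I^*$. Applying (2.7) to the two homogeneous controls, we get

$$v_0(c_0+s)\le I^*+\min\{\pi_+s,\pi_-s\}+Cs^2\qquad\text{for }|s|\le1 .\tag{5.12}$$

Also $|v_\varepsilon-v_0|\le C\varepsilon$ near $c_0$. Let $\bar\pi=\frac12(\pi_++\pi_-)$. For a large fixed $C_0$ and small $\varepsilon$, the function $v_\varepsilon(c)-\bar\pi c$ is therefore smaller at $c_0\pm C_0\varepsilon$ than at $c_0$. It has a local maximum at some $c_\varepsilon$ in between, so
$$v_\varepsilon'(c_\varepsilon+)\le\bar\pi\le v_\varepsilon'(c_\varepsilon-).$$

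Both one-sided derivatives are limits of derivatives at nearby points. By Proposition 5.1, for each $\mu$ and all sufficiently small $\varepsilon$,
$$v_\varepsilon'(c_\varepsilon+)\le\pi_++\mu,\qquad v_\varepsilon'(c_\varepsilon-)\ge\pi_--\mu .$$
This proves assertion 1.

If $\mathcal S(y_0^\xi)$ is a singleton, then $\overline p_\ell=\underline p_\ell$ for all $\ell$. By Lemma 2.4 and assertion 1, this has probability zero. Assertion 2 follows.

Finally, apply (2.10) with $\ell=L$, $c=c_\varepsilon\pm\delta_L$, $s=\delta_L$ and $\psi=0$. Since $\mathcal R_L=O(1/L)$ almost surely,
$$\limsup_L\,\langle p_L^+\rangle_L\le v_\varepsilon'(c_\varepsilon+),\qquad\liminf_L\,\langle p_L^-\rangle_L\ge v_\varepsilon'(c_\varepsilon-).$$
On the other hand, (2.5) with $\rho=1$ gives
$$\langle p_L^--p_L^+\rangle_L\le C\delta_L+CL^{-3/2}\|u_L^+-u_L^-\|_{L^2(\Omega_L\times(0,T))},$$
with $C$ independent of $\varepsilon$. This proves assertion 3. $\square$

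**Remark 5.1** By Lemma 2.1, Theorem 5.1 remains valid for finite control bounds if $-\alpha$ and $\beta$ are sufficiently large.

## 6 A Problem with Exactly Two Homogeneous Minimizers

It remains to show that (A4) can be fulfilled. The argument is modelled on the analysis of shock curves of scalar conservation laws [7].

**Theorem 6.1** *Let $f\in C^2(\mathbb R)$ with $f'>0$, let $\kappa,\gamma>0$, and let the control be unconstrained. Assume that $z^2+\kappa f(z)^2$ is not convex. Then there are constants $y_Q,y_\Omega$ and $T_0$ such that (A4) holds for almost every $T>T_0$.*

**Proof** *Step 1: choice of the targets.* The superlinear function $\frac12z^2+\frac\kappa2f(z)^2$ has a supporting line that touches it at two points $b_-<b_+$ and nowhere in between. Let $y_Q$ be the slope of this line. For a suitable constant,
$$\Psi(z)=\tfrac12(z-y_Q)^2+\tfrac\kappa2f(z)^2-\text{const}$$
is nonnegative, vanishes at $b_\pm$, and is positive in between.

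Let $s_0$ maximize $\Psi$ on $[b_-,b_+]$, and put $y_\Omega=s_0+\kappa f(s_0)/\gamma$. Then the convex function $\Theta(z)=\kappa\int_0^zf+\frac\gamma2(z-y_\Omega)^2$ is minimal at $s_0$. Up to a term that depends only on $T$ and $z(0)$, the functional $I(z)$ equals

$$\int_0^T\Big(\frac\kappa2z'^2+\Psi(z)\Big)dt+\Theta(z(T)).\tag{6.1}$$

A minimizer with terminal value $s$ has the form $z(t)=Z(T-t,s)$, where

$$\kappa Z_{\tau\tau}=\Psi'(Z),\qquad Z(0,s)=s,\qquad\kappa Z_\tau(0,s)=\Theta'(s).$$

*Step 2: two minimizers.* By truncation, minimizers starting in $[b_-,b_+]$ stay there. Let $S_T$ be the compact set of their terminal values. By the principle of optimality, $S_{T'}\subset S_T$ for $T'>T$. Moreover,

$$T'>T,\quad s'\in S_{T'},\quad s\in S_T,\quad Z(T,s)=Z(T,s')\quad\Longrightarrow\quad s=s' .\tag{6.2}$$

Indeed, joining the two trajectories at their meeting point gives a minimizer for the horizon $T'$, and this must solve the Euler equation. Thus minimizers do not cross, and $Z(T,\cdot)$ is a nondecreasing map of $S_T$ onto $[b_-,b_+]$.

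The trajectory $Z(\cdot,s_0)$ is constant, and its cost (6.1) grows linearly in $T$. The minimum of (6.1) stays bounded. Hence $s_0\notin S_T$ for $T$ larger than some $T_0$.

For such $T$, a minimizer starting at $b_+$ cannot reach $s_0$. Otherwise one could first rest at $b_+$ and then follow it so as to arrive at $s_0$ at time $T$, at no greater cost. The same applies to $b_-$. So $S_T$ has points on both sides of $s_0$. Let $s_-(T)<s_0<s_+(T)$ be the nearest ones. By monotonicity and surjectivity,

$$Z(T,s_-(T))=Z(T,s_+(T))=:c(T).$$

The functions $s_\pm$ are monotone. Hence both are differentiable at almost every $T>T_0$. Fix such a $T$ and put $c_0=c(T)$.

*Step 3: there is no third minimizer.* Suppose that a minimizer starting at $c_0$ ends at some $s>s_+(T)$. Then $Z(T,\cdot)=c_0$ on $S_T\cap[s_+(T),s]$. By (6.2), no point of this set belongs to $S_{T'}$ for $T'>T$. So $s_+$ would jump at $T$, a contradiction. Terminal values below $s_-(T)$ are excluded in the same way.

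*Step 4: nondegeneracy.* Put $\nu_\pm=Z_\tau(T,s_\pm)$. These numbers differ, by uniqueness for the Euler equation. We have

$$c'(T)=\nu_\pm+Z_s(T,s_\pm)\,s_\pm'(T).$$

The cost (6.1) of $Z(\cdot,s)$ has the partial derivatives $\frac\kappa2Z_\tau^2+\Psi(Z)$ with respect to $T$ and $\kappa Z_\tau Z_s$ with respect to $s$, both evaluated at $\tau=T$. Its total derivative along $s_\pm(T)$ is therefore
$$\kappa\nu_\pm c'(T)-\tfrac\kappa2\nu_\pm^2+\Psi(c_0).$$
The two costs agree for all horizons larger than $T_0$. Equating their derivatives gives $c'(T)=\frac12(\nu_++\nu_-)$. In particular $c'(T)\ne\nu_\pm$, so $Z_s(T,s_\pm)\ne0$.

The second variation at either minimizer is nonnegative. A null direction solves the linearized Euler equation with the linearized terminal condition. It is therefore a multiple of $Z_s(T-\cdot,s_\pm)$. As it vanishes at $t=0$, it is zero. The second variation is a compact perturbation of $\kappa\int_0^Tz'^2dt$, and hence it is coercive. $\square$

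For $f(y)=y^3+y-2$ and $\kappa=1$, the second derivative of $\frac12(z^2+f(z)^2)$ at $z=\frac12$ equals $-\frac1{16}$, so Theorem 6.1 applies. The identity $v_0(c_0)=I^*$ and the estimate (5.12) hold in each dimension $n\le3$. Together with Theorems 4.1 and 5.1, they yield the following conclusion.

**Corollary 6.1** *Let $f(y)=y^3+y-2$ and $\kappa=\gamma=1$, without control constraints. There are a horizon $T$ and constant targets $y_Q,y_\Omega$, independent of $n$, for which $v_0$ is not differentiable. For these data, $v_\varepsilon\in C^1(\mathbb R)$ for every $\varepsilon>0$ if $n\le2$. If $n=3$, then $v_\varepsilon$ fails to be differentiable for every sufficiently small $\varepsilon>0$.*
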